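# Vanishing learning thresholds in nearly critical toric codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several toric codes have been found to keep a nonzero threshold against weak measurement as they approach a continuous phase transition. We prove that this robustness can fail. For the square-lattice toric code Hamiltonian with a field $hZ$ on the horizontal edges only, which is critical at $h=1$, single-qubit $Z$ measurements of any nonzero strength $\gamma\ge C(1-h)^{1/4}$ destroy the quantum memory. For toric code wavefunctions deformed by strings of $k$ Pauli operators, with $k$ a sufficiently large constant, we determine the threshold up to constants: $\gamma_c\asymp(\beta_c-\beta)^{3/4}$. At $\beta_c$, every nonzero measurement strength then produces Edwards–Anderson order, of magnitude $\asymp\gamma^{2/3}$. Both families are dual to stacks of uncoupled Ising systems. The proof constructs an observer who extracts block spins from overlaps between the layers.

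---

A quantum memory is lost once an observer learns its logical state. Pütz, Garratt, Nishimori, Trebst and Zhu [1] asked how much measurement a toric code tolerates near a transition out of its topological phase. In their deformed code, the observer's task is Bayesian inference in the planar Ising model. Replica field theory and numerics indicate that the threshold falls only from $\gamma\approx0.782$ to $\gamma\approx0.598$, where the learning transition ends in a tricritical point. They presented this as evidence of a general property of two-dimensional $\mathbb Z_2$-symmetric systems under symmetric local measurements.

The inference problem was studied independently in [2], and the tricritical point was later identified with a higher Nishimori point [3]. Weinstein and Garratt [4] found a nonzero limiting threshold for the toric code in a uniform field, and argued that the same holds for a broad class of nearly critical codes.

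Here we prove that symmetry and continuity of the transition do not suffice. We give two families of toric codes whose thresholds tend to zero at a continuous transition, under the same single-qubit measurement as in [1]. For one family we obtain the exact exponents.

In both families the dual spins form independent Ising layers, and measured edges join different layers. The measured operator then has scaling dimension $1/4$ and is relevant by the usual power counting [2,5]. Relevance alone does not decide the question: weak energy measurements are also expected to be relevant in the three-dimensional Ising model, whose learning transition nevertheless lies at nonzero strength [2,3]. The main work is to show that the observer actually reaches long-range order. We do this by treating the layers as independent samples and taking the top eigenvector of their measured overlap matrix.

Several tools are borrowed. Gluing local estimates is the strategy of grid synchronization [6], and the final Peierls argument is that of [7]. Approximating an operator by a sampled kernel matrix goes back to [8]. The lower bound on the threshold combines strong data processing [9] with a correlation estimate of the type used in [10].

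***Codes and the learning problem.***— Put qubits on the edges of an $L\times L$ torus. Call a $Z$-basis configuration $z$ *flat* if its product around every plaquette is $+1$. Then $z_{xx'}=\sigma_x\sigma_{x'}$ for spins on $\mathbb Z^2$ with $\sigma_{x+Le_a}=\mu_a\sigma_x$. The holonomy $\mu\in\{\pm1\}^2$ lists the two logical $Z$ eigenvalues. Our codes are spanned by states
$$|\phi_\mu\rangle=\sum_z\sqrt{P_\mu(z)}\,|z\rangle ,$$
where $P_\mu$ is a probability distribution on flat configurations of holonomy $\mu$.

**Family H.** For $0\le h\le1$, let $|\phi_\mu\rangle$ be the lowest flat eigenstate with holonomy $\mu$ of
$$H=-\sum_x\prod_{e\ni x}X_e-\sum_{\square}\prod_{e\in\square}Z_e-h\sum_{e\ \mathrm{horizontal}}Z_e. \tag{1}$$

**Family $\mathrm W_k$.** For $L$ divisible by $k$ and $0\le\beta\le\beta_c=\frac12\ln(1+\sqrt2)$, let
$$P_\mu(z)\propto\exp\Big(\beta\sum_x\sum_{a=1,2}\sigma_x\sigma_{x+ke_a}\Big). \tag{2}$$
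Each term is a product of $k$ collinear $Z$ operators. The case $k=1$ is the deformation of [1].

Every qubit is measured with Kraus operators $[(1+\gamma y_eZ_e)/2]^{1/2}$, where $y_e=\pm1$ and $0\le\gamma\le1$. Given $z$, the outcomes are independent and have means $\gamma z_e$.

***Nonlinear probes and main results.***— Entangle the code maximally with a reference. Different sectors have disjoint supports, so the coherent information with the record retained is the conditional Shannon entropy
$$I_c=S(\mu\mid y)\in[0,2],$$
with $\mu$ uniform. Let $\gamma_c$ be the infimum of the strengths for which $I_c\to0$ as $L\to\infty$.

In infinite volume, define the Edwards–Anderson correlator and order parameter
$$q(x)=\mathbb E\,\langle\sigma_0\sigma_x\rangle_y^2,\qquad Q=\lim_{N\to\infty}\ \operatorname*{avg}_{x\in[-N,N]^2}q(x),$$
where $\langle\cdot\rangle_y$ is the posterior average. Since $q$ is positive definite, the limit exists and is the same along any sequence of growing centered rectangles.

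**Theorem 1.** *There are constants $c,C>0$ such that, in family H, if $\gamma>0$ and $\gamma\ge C(1-h)^{1/4}$, then $I_c\to0$ and $Q\ge c\gamma^2$.*

**Theorem 2.** *There is an integer $k_0$, and for each $k\ge2$ there are constants $c,C>0$, such that the following hold in family $\mathrm W_k$.*

*(a) If $\beta<\beta_c$ and $\gamma\le c(\beta_c-\beta)^{3/4}$, then $I_c\to2$ and $q$ decays exponentially.*

*(b) For all $\beta\le\beta_c$ and all $\gamma$, we have $Q\le C\gamma^{2/3}$.*

*(c) If $k\ge k_0$, $\gamma>0$ and $\gamma\ge C(\beta_c-\beta)^{3/4}$, then $I_c\to0$ and $Q\ge c\gamma^{2/3}$.*

For $k\ge k_0$ this gives
$$\gamma_c\asymp(\beta_c-\beta)^{3/4},\qquad Q\big|_{\beta=\beta_c}\asymp\gamma^{2/3}. \tag{3}$$
The learning transition therefore meets the critical line at $\gamma=0$.

Discarding the record gives $Z$-dephasing with error probability $p\le\frac12$, where $\gamma^2=4p(1-p)$. This cannot increase the coherent information. Hence the intrinsic dephasing threshold of (1) is at most $C(1-h)^{1/2}$.

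***Ising layers.***— In family $\mathrm W_k$, the $k^2$ sublattices of spacing $k$ are independent planar Ising models. Set $s^i_x=\sigma_{kx+(i,0)}$ for $1\le i\le k$, and put $D=2$.

In family H, the rows are independent transverse-field Ising chains, a familiar decoupling [11]. Each row has the law of a diagonal of the planar Ising model with $\sinh^22\beta=h$ [12]; the End Matter verifies this in both boundary sectors. Let $s^i$ be row $i$, and put $D=1$.

In either case we have independent layers $s^i$ indexed by $x\in\mathbb Z^D$, and outcomes $y^i_x$ with
$$\mathbb E[y^i_x\mid\sigma]=\gamma\,s^i_xs^{i+1}_x .$$
Put $\xi=(\beta_c-\beta)^{-1}$ and $\alpha=D/2-1/4$. In family H, $\xi\asymp(1-h)^{-1}$. Theorems 1 and 2(c) thus both concern the regime $\gamma\ge C\xi^{-\alpha}$.

Let $\nu$ be the infinite-volume planar Ising measure at $\beta\le\beta_c$. Write $\Gamma(x)=\nu(s_0s_x)$ and $\Lambda_r=[-r,r]^2$. We use three known estimates.

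- **(I1)** $\Gamma(x)\le C(1+|x|)^{-1/4}$. If $\beta\ge\beta_c/2$ and $|x|\le10\xi$, then also $\Gamma(x)\ge c(1+|x|)^{-1/4}$.
- **(I2)** In the wired Fortuin–Kasteleyn (FK) measure on $\Lambda_r$, the center is connected to the boundary with probability at most $Cr^{-1/8}$. In the wired measure on $\Lambda_{Kr}\setminus\Lambda_r$, the annulus is crossed with probability at most $CK^{-c}$.
- **(I3)** For each $\delta>0$ there is $K$ such that, for $R\ge K\xi$, the wired measure on $\Lambda_{2R}$ connects $\Lambda_R$ to the boundary with probability at most $\delta$.

The critical estimates are in [13,14], and their upper bounds extend to $\beta<\beta_c$ by monotonicity. The near-critical estimates follow from [15, Theorems 1.3 and 1.4, Sec. 2.4] and the exact correlation length [13].

We also use the Griffiths and FKG inequalities and two further inequalities [16]. The Gaussian inequality bounds an even spin correlation by the sum over pairings of products of $\Gamma$. The Messager–Miracle-Solé inequality says that $\Gamma$ is nonincreasing in each $|x_a|$.

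Lemmas 1–4 below are proved in the End Matter.

**Lemma 1.** *For each $\delta>0$ there is $K$ such that, for all $r\ge1$ and $\beta\le\beta_c$, the law of the spins in $\Lambda_r$ under any boundary condition on $\partial\Lambda_{Kr}$ has density at most $e^\delta$ with respect to their law under $\nu$.*

***Relevance of weak measurement.***— For a cube $B\subset\mathbb Z^D$ of side $r$, define the normalized overlap
$$O_B(s,s')=r^{1/4}\operatorname*{avg}_{x\in B}s_xs'_x .$$
Only consecutive layers are measured. Nevertheless, beyond the length $\gamma^{-1/\alpha}$, the record approximately determines the overlaps of distant layers too. In Lemmas 2 and 3, the layers have their infinite-volume law and
$$\beta\ge\beta_c/2,\qquad r=M\lceil\gamma^{-1/\alpha}\rceil\le\xi. \tag{4}$$

**Lemma 2.** *For each $n$ and $\delta>0$ there is an integer $M$ with the following property. Under (4), for $1\le i<j\le n$, some function $\widehat O^{ij}$ of the outcomes $(y^l_x:x\in B,\ i\le l<j)$ satisfies*
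$$\mathbb E\big(\widehat O^{ij}-O_B(s^i,s^j)\big)^2\le\delta .$$

Overlaps are even under the global spin flip. The next lemma extracts an odd variable from them.

A *block* $v=(B,I)$ consists of a cube of side $r$ and a set $I$ of $n$ consecutive layers. Two blocks are *neighbors* in either of two cases:

- they have the same $I$, and their cubes differ by a shift of at most $2r$ along an axis;
- they have the same $B$ and share at least $n/2$ layers.

Vectors indexed by $I$ are extended by zero to the other layers.

**Lemma 3.** *There is $a_0>0$ such that, for every sufficiently large $n$, one can choose $M$ so that the following holds under (4). Each block has a unit vector $u_v\in\mathbb R^I$ computed from its outcomes. It also has a sign $\theta_v$ computed from its outcomes and spins, which is odd under reversal of those spins. The rules are translation covariant, and for neighbors $v,w$,*
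$$\mathbb P(\theta_v\theta_w\,u_v\cdot u_w\le0)\le e^{-a_0n}. \tag{5}$$
*Moreover, for a deterministic function $f$ with $\operatorname{avg}_Bf^2\le C$, the vector $\mathbf m_v=\big(n^{-1/2}r^{1/8}\operatorname{avg}_{x\in B}f(x)s^i_x\big)_{i\in I}$ satisfies*
$$\mathbb E(\theta_v\,u_v\cdot\mathbf m_v-1)^2\le1/100. \tag{6}$$

Thus the sign of $u_v\cdot u_w$ is a strong measurement of the block bond $\theta_v\theta_w$.

***Reading the logical state.***— We now prove Theorems 1 and 2(c).

Arrange blocks in a square grid covering the torus. In family $\mathrm W_k$, take $I=\{1,\dots,n\}$ and space the cubes by distances in $[r,2r]$ in both directions. In family H, use these spacings horizontally, and shift $I$ vertically by amounts in $[n/4,n/2]$. With $n$ divisible by 4, this is possible for all large $L$.

Call a grid edge $vw$ *wrong* if the guess $\operatorname{sign}(u_v\cdot u_w)$ differs from $\theta_v\theta_w$. This event involves at most $2n$ layers, and in each underlying planar model it involves only a translate of $\Lambda_{3r}$.

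Apply Lemma 1 with $\delta=a_0/4$. Conditional on all spins outside the enlarged boxes, the edge is wrong with probability at most
$$e^{2n\delta}e^{-a_0n}=e^{-a_0n/2}.$$
This holds in every sector, because a twist can be gauged away inside a box. Any set $F$ of grid edges contains at least $|F|/K'$ edges with disjoint enlarged boxes, where $K'$ does not depend on $n$. Therefore
$$\mathbb P(\text{all edges of }F\text{ are wrong})\le\eta^{|F|},\qquad\eta=e^{-a_0n/(2K')}. \tag{7}$$

Fix $n$ so large that $\eta$ is as small as required below, and set $k_0=n$. Then fix $M$ by Lemma 3. Condition (4) now holds whenever $0<\gamma\le1$ and $\gamma\ge C\xi^{-\alpha}$, for a large enough $C$.

*Loss of the memory.* Since $\theta_v$ is odd, the products $\theta_v\theta_w$ form a flat configuration on the block torus with holonomy $\mu$. The observer selects a flat configuration closest in Hamming distance to the guesses.

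If its holonomy is incorrect, its disagreement set with the truth contains a simple noncontractible dual cycle. Flipping that cycle preserves flatness, so by minimality at least half of its edges are wrong. Let $N\to\infty$ be the shorter side of the block torus, which is proportional to $L$. By (7), the failure probability is at most
$$L^2\sum_{\ell\ge N}4^\ell2^\ell\eta^{\ell/2}\longrightarrow0 .$$
Fano's inequality gives $I_c\to0$.

*Long-range order.* In the plane, use spacings exactly $r$ and $n/2$. Fix a block $v$. In a very large square of blocks, choose signs $\hat\theta$ whose bond products agree with as many guesses as possible.

If $\hat\theta_0\hat\theta_v\ne\theta_0\theta_v$, the disagreement set contains a minimal cut separating $0$ from $v$. Again at least half of its edges are wrong. Cuts that reach the boundary have total probability tending to zero as the square grows. The remaining cuts are dual circuits around $0$ or $v$, and they contribute at most
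$$2\sum_{\ell\ge4}\ell\,(8\sqrt\eta)^\ell<1/10 .$$

Put $\zeta_v=\theta_vu_v\cdot\mathbf m_v$. By (6) and Cauchy–Schwarz, $\mathbb E|\zeta_0\zeta_v-1|\le0.21$. Hence
$$\mathbb E\big[\hat\theta_0\hat\theta_v\,(u_0\cdot\mathbf m_0)(u_v\cdot\mathbf m_v)\big]\ge1/2 .$$
The signs $\hat\theta$ and the unit vectors $u$ are functions of $y$. Conditioning on $y$ and applying Cauchy–Schwarz gives
$$\frac14\le\mathbb E\big\|\langle\mathbf m_0\mathbf m_v^{\mathsf T}\rangle_y\big\|_{\rm HS}^2\le Cr^{1/2}\operatorname*{avg}_{x\in\text{block }0,\ x'\in\text{block }v}q(x'-x).$$
The blocks cover a fixed positive fraction of the sites, each at most twice. Averaging over $v$ yields
$$Q\ge cr^{-1/2}\ge c'\gamma^{1/(2\alpha)} .$$
This is $c'\gamma^2$ for $D=1$ and $c'\gamma^{2/3}$ for $D=2$. ∎

***Protection below the threshold.***— Fix $k\ge2$; constants may now depend on $k$. Group the sites into $k\times k$ squares and measure distances in these units. A *cell* is a rectangle of squares with sides in $[R,2R]$, and its *frame* is its outermost ring of squares.

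Fix the frame spins $\tau$ and any set $\mathcal E$ of edges of the cell. For a site $o$ at distance at least $R/4$ from the frame, define
$$\mathcal L(y)=\Big\langle\prod_{e\in\mathcal E}(1+\gamma y_ez_e)\Big\rangle^{\!\tau},\qquad \mathcal L_o(y)=\Big\langle\sigma_o\prod_{e\in\mathcal E}(1+\gamma y_ez_e)\Big\rangle^{\!\tau}.$$
Then $\mathcal L$ is the density of the record with respect to independent fair signs. Write $\mathbb E_0$ and $\|\cdot\|_p$ for averages and norms under fair signs.

**Lemma 4.** *If $\gamma^2R^{3/2}\le c$, then uniformly in $\tau$ and $\beta\le\beta_c$,*
$$\|\mathcal L-1\|_2^2\le C\gamma^2R^{3/2},\qquad\|\mathcal L_o\|_2^2\le CR^{-1/4}.$$

*Proof of Theorem 2(a).* We use the following comparison [9]. Send inputs with an arbitrary joint law through independent channels. Suppose that, in each channel, any two inputs give output laws within total variation distance $\eta$. Then the outputs carry no more mutual information about any function of the inputs than is obtained by revealing each input exactly, independently with probability $\eta$.

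Take $R=\lceil K\xi\rceil$ and tile the torus by cells, with adjacent cells sharing a side of their frames. Assign each edge to one cell containing it. Given all frames, the cell records are independent. Each depends only on its own frame spins modulo their common sign, and these inputs together determine $\mu$. By Lemma 4, the comparison applies with $\eta=C\gamma R^{3/4}$.

For now, weight the sectors by their partition functions in (2). Also reveal the FK configuration $\omega$, obtained by opening each satisfied range-$k$ bond with probability $1-e^{-2\beta}$. Given $\omega$, the configuration $z$ is uniform among flat configurations satisfying the open bonds.

Join sites through open bonds, and join all sites within each revealed cell. Suppose that all resulting clusters lift to finite sets in the plane. For any $\mu'$, we can then choose spins with twist $\mu'$ that are constant on each lifted cluster. Multiplication by these spins preserves the conditional law and everything revealed, but sends $\mu$ to $\mu\mu'$. Thus $\mu$ is conditionally uniform, and
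$$S(\mu\mid y)\ge2-2\,\mathbb P(\text{some lifted cluster is infinite}). \tag{8}$$

The law of $\omega$ is the product of the layers' FK measures, weighted by the number of holonomies compatible with $\omega$. This weight decreases with $\omega$. By FKG, the conditional law in a box, given the bonds outside, is therefore dominated by the product of wired measures.

Call a cell *bad* if it is revealed, or if some layer has an open crossing from $\Lambda_{2R}$ to $\partial\Lambda_{4R}$ around its center. By (I3), the conditional probability of this is at most $\eta+k^2\delta$. Choosing well-separated cells as before, any $\ell$ distinct cells are all bad with probability at most $(\eta+k^2\delta)^{\ell/C}$.

Every point of an infinite lifted cluster lies within distance $CR$ of a bad cell. Such a cluster therefore produces a chain of $\ell\ge cL/R$ distinct bad cells with steps of length at most $CR$. There are at most $L^2C^\ell$ such chains.

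Choose $K$ so that $\delta$ is small, and then take $\gamma\le c\,\xi^{-3/4}$ so that $\eta$ is small. The probability in (8) then tends to zero exponentially. By Pinsker's inequality, the sector weights become uniform and the four record laws merge in total variation. Hence $I_c\to2$ for uniform weights as well.

In the plane, for $|x|$ large, choose the frames to contain $0$ and $x$. The same argument, applied to finitely many cell records and then passed to the limit, gives
$$1-S(\sigma_0\sigma_x\mid y)\le\mathbb P(0\text{ and }x\text{ are joined})\le Ce^{-c|x|/R}.$$
By Pinsker's inequality the left side is at least $q(x)/(2\ln2)$. ∎

*Proof of Theorem 2(b).* We may assume that $\gamma$ is small and positive. Take $R=\lfloor c\gamma^{-4/3}\rfloor$, so that Lemma 4 applies at strength $3\gamma$.

For $|x|$ large, reveal all spins except those in the interiors of two disjoint cells centered at $0$ and $x$. This can only increase $q(x)$, and it makes the two cells conditionally independent. Therefore
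$$q(x)\le\Big(\sup_{\tau,o}\mathbb E_0[\mathcal L_o^2/\mathcal L]\Big)^2,\qquad \mathbb E_0[\mathcal L_o^2/\mathcal L]\le\|\mathcal L_o\|_4^2\,\|1/\mathcal L\|_2 .$$

Let primes denote strength $3\gamma$. The unprimed functions arise from the primed ones by the noise operator with correlation $1/3$. Hypercontractivity and reverse hypercontractivity [17] give
$$\|\mathcal L_o\|_4\le\|\mathcal L_o'\|_2,\qquad\|1/\mathcal L\|_2\le(\mathbb E_0\sqrt{\mathcal L'})^{-2}.$$
By Hölder's inequality, $1=\mathbb E_0\mathcal L'\le(\mathbb E_0\sqrt{\mathcal L'})^{2/3}\|\mathcal L'\|_2^{2/3}$. So Lemma 4 bounds $\|1/\mathcal L\|_2$ by a constant, and $q(x)\le CR^{-1/2}\le C'\gamma^{2/3}$. ∎

***Symmetry and scope.***— The fidelity correlator $\mathbb E|\langle\sigma_0\sigma_x\rangle_y|$ is at least $q(x)$, while the unconditioned correlator tends to zero. So at criticality, in family H and in $\mathrm W_k$ with $k\ge k_0$, every nonzero measurement strength gives strong-to-weak symmetry breaking in the sense of [1], after spatial averaging.

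For $k=1$ an elementary argument rules this out. At $\beta_c$ the posterior is ferromagnetic when $\gamma\le\tanh\beta_c=\sqrt2-1$, and then $q(x)\le\mathbb E\langle\sigma_0\sigma_x\rangle_y=\Gamma(x)\to0$. Changing only the string length thus reverses the conclusion, although the measurement, $\beta_c$ and the correlation-length exponent stay the same.

The difference is that our states have a separate flip symmetry for each layer, and the measurement preserves only the common flip. Our results are therefore consistent with the findings of [1] for a single Ising field and of [4] for a uniform magnetic field. They show that those findings depend on more than the global symmetry.

Two questions remain open. We have not determined $k_0$, and we have proved only an upper bound on the threshold of the Hamiltonian (1).

## End Matter

***Rows as Ising diagonals.***— In a flat sector, (1) equals, up to a constant, a sum over rows of
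$$H_1=-\sum_jX_j-h\sum_js_js_{j+1},\qquad s_{j+L}=\mu_1s_j .$$
By Perron–Frobenius, its lowest state is the product of the positive ground states $\chi$ of these rings.

Let $T(s,s')=\exp[\beta\sum_js'_j(s_j+s_{j+1})]$ be the diagonal transfer matrix, with the same twist on $s'$. Flipping $s_j$ multiplies $T$ by
$$\cosh^22\beta-\cosh2\beta\,\sinh2\beta\;s_j(s'_{j-1}+s'_j)+\sinh^22\beta\;s'_{j-1}s'_j .$$
Summing over $j$ and comparing with flips of $s'$ shows that $H_1T=TH_1$ when $h=\sinh^22\beta$. So $\chi$ is both the left and the right Perron vector of $T$. Hence $\chi^2$ is the law of a diagonal of the infinite Ising cylinder with twist $\mu_1$.

***Mixing: proof of Lemma 1.***— Let $\mathcal Z(\iota,\tau)$ be the partition function of the annulus with inner spins $\iota$ and outer spins $\tau$. It is log-supermodular, because it is a marginal of a ferromagnetic weight.

The density of the inner law under $\tau$, relative to the inner law under the minus condition, is proportional to $\mathcal Z(\iota,\tau)/\mathcal Z(\iota,-)$. This increases with $\iota$. The ratio of its maximum to its minimum is therefore
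$$\frac{\mathcal Z(+,\tau)\,\mathcal Z(-,-)}{\mathcal Z(-,\tau)\,\mathcal Z(+,-)}\le\Big(\frac{\mathcal Z(+,+)}{\mathcal Z(+,-)}\Big)^2 .$$
The quotient $\mathcal Z(+,-)/\mathcal Z(+,+)$ is the wired FK probability of no crossing, which is at least $1-CK^{-c}$ by (I2). So any two boundary conditions give densities within a factor $(1-CK^{-c})^{-4}$. Averaging one of them under $\nu$ proves the lemma. ∎

***Distant layers: proof of Lemma 2.***— Constants here may depend on $n$. For $D=1$, $\Gamma$ denotes the diagonal correlation. Divide $B$ into $M^D$ cubes $b$ of side $\rho=\lceil\gamma^{-1/\alpha}\rceil$, and set
$$Y^l_b=\gamma^{-1}\operatorname*{avg}_{x\in b}y^l_x,\qquad \kappa=\operatorname*{avg}_{x_i,\dots,x_{j-1}\in b}\ \prod_{l=i+1}^{j-1}\Gamma(x_l-x_{l-1}),$$
$$W_b=\kappa^{-1}\prod_{l=i}^{j-1}Y^l_b,\qquad V_b=\operatorname*{avg}_{x\in b}s^i_xs^j_x .$$
The estimator is $\widehat O^{ij}=r^{1/4}\operatorname{avg}_bW_b$. Its error is $r^{1/4}\operatorname{avg}_b\Delta_b$, where $\Delta_b=W_b-V_b$.

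*Nearby cubes.* By the Gaussian inequality and (I1), the conditional mean of $Y^l_b$ given the spins has $L^{2n}$ norm at most $C\rho^{-1/4}$. The measurement noise has norm at most $C\gamma^{-1}\rho^{-D/2}\le C\rho^{-1/4}$. Also $\kappa\ge c\rho^{-(j-i-1)/4}$ by (I1). Hölder's inequality then gives
$$\mathbb E\Delta_b^2\le C\rho^{-1/2}. \tag{9}$$

*Distant cubes.* Let $b'=b+\rho d$ with $|d|_\infty\ge2$. Let $\Gamma_+$ and $\Gamma_-$ be the maximum and minimum of $\Gamma$ between the two cubes. Their noises are conditionally independent, and
$$\mathbb E[W_b\mid\sigma]=\kappa^{-1}\operatorname*{avg}_{x_i,\dots,x_{j-1}\in b}s^i_{x_i}\Big(\prod_{l=i+1}^{j-1}s^l_{x_{l-1}}s^l_{x_l}\Big)s^j_{x_{j-1}} .$$

In $\mathbb EW_bW_{b'}$, each intermediate layer contributes a four-point function. By Griffiths, this is at least the product of the two within-cube correlations. By the Gaussian inequality, it exceeds that product by at most $2\Gamma_+^2$, which is a relative error of at most $C|d|^{-1/2}$. Hence
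$$\Gamma_-^2\le\mathbb EW_bW_{b'}\le(1+C|d|^{-1/2})\,\Gamma_+^2 .$$
The averages $\mathbb EW_bV_{b'}$, $\mathbb EV_bW_{b'}$ and $\mathbb EV_bV_{b'}$ all lie in $[\Gamma_-^2,\Gamma_+^2]$. Therefore
$$|\mathbb E\Delta_b\Delta_{b'}|\le2(\Gamma_+^2-\Gamma_-^2)+C\rho^{-1/2}|d|^{-1}. \tag{10}$$

By monotonicity, $\Gamma_+$ is at most the value of $\Gamma$ at coordinates $\rho(|d_a|-1)_+$, and $\Gamma_-$ is at least its value at coordinates $\rho(|d_a|+1)$. The resulting sum over $|d|_\infty\le M$ telescopes along diagonals. It leaves $O(M^{D-1})$ positive terms, each at most $C\rho^{-1/2}$.

Combining (9) and (10), the mean square error is at most
$$Cr^{1/2}\rho^{-1/2}M^{-1}\ln M=CM^{-1/2}\ln M,$$
which tends to zero as $M\to\infty$. ∎

***Block spins: proof of Lemma 3.***— Constants here do not depend on $n$, $r$ or $\beta$. Dependence on the small parameter $\varepsilon$ is marked by a subscript.

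*Step 1: a uniform spectral gap.* Let $G(x,x')=r^{1/4}\Gamma(x-x')$ act on $B$ with its uniform probability measure. By (I1), $G\ge a_1>0$ within one cube and between neighboring cubes. Also $\operatorname{avg}_{x'\in B}G(x,x')^2\le a_2^2$ for $x\in B$. Put $a_3=a_2/a_1$ and $g=a_1/a_3^2$.

The top eigenvalue $\lambda_1$ lies in $[a_1,a_2]$. Its positive normalized eigenfunction $f_1$ satisfies $f_1\le a_3$ by Cauchy–Schwarz, and so $\operatorname{avg}f_1\ge1/a_3$. The kernel $G-g\,f_1\otimes f_1$ is entrywise nonnegative and has the positive eigenfunction $f_1$, so its norm is $\lambda_1-g$. All other eigenvalues of $G$ therefore lie in $[0,\lambda_1-g]$.

Define $(Uf)(s)=r^{1/8}\operatorname{avg}_Bf(x)s_x$. Then $U^*U=G$, and $UU^*$ is the operator on $L^2(\nu)$ with kernel $O_B$. The two have the same nonzero spectrum. The top eigenfunction of $O_B$ is $m_B=Uf$, with $f=\lambda_1^{-1/2}f_1$. For neighboring cubes,
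$$\nu(m_Bm_{B'})\ge a_1(\operatorname{avg}f_1)^2/\lambda_1\ge a_3^{-3}.$$

*Step 2: a bounded kernel.* The Gaussian inequality gives $\mathbb EO_B^4\le9a_2^4$. Clip $O_B$ to $[-J,J]$, where $J=3a_2^2/\varepsilon$. The resulting kernel $\widetilde O$ is within $\varepsilon$ of $O_B$ in Hilbert–Schmidt norm.

Take $\varepsilon\le g/4$, and let $\lambda$ be the top eigenvalue of $\widetilde O$. By the Weyl and Davis–Kahan inequalities, its normalized eigenfunction $\psi$ can be chosen with $\|\psi-m_B\|_{L^2(\nu)}\le C\varepsilon$. All other eigenvalues have modulus at most $\lambda-g/2$. The eigenvalue equation shows that $\psi$ is odd and that $|\psi|\le J/\lambda$.

*Step 3: concentration over layers.* For $v=(B,I)$, define
$$\Omega=\big(\widetilde O(s^i,s^j)/n\big)_{i,j\in I},\qquad\boldsymbol\psi_v=\big(\psi(s^i)/\sqrt n\big)_{i\in I},\qquad\Xi=\Omega-\lambda\boldsymbol\psi_v\boldsymbol\psi_v^{\mathsf T}.$$
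Choose an integer $l$, depending only on $a_1$ and $a_2$, such that
$$a_2^2(\lambda-g/2)^{2l-2}\le\tfrac12(\lambda-g/4)^{2l}.$$

Expand the following quantities as sums over layer indices. Terms with repeated indices contribute at most $C_\varepsilon/n$, and the kernel $\widetilde O-\lambda\psi\otimes\psi$ annihilates $\psi$. This gives
$$\mathbb E|\boldsymbol\psi_v|^2=1,\qquad\mathbb E|\Xi\boldsymbol\psi_v|^2\le\frac{C_\varepsilon}n,\qquad\mathbb E\operatorname{tr}\Xi^{2l}\le\tfrac12(\lambda-g/4)^{2l}+\frac{C_\varepsilon}n .$$
The mean of $\boldsymbol\psi_v\cdot\boldsymbol\psi_w$ is at least $a_3^{-3}-C\varepsilon$ for neighbors of the first kind, and at least $1/2$ for neighbors of the second kind.

Changing one layer changes each of these four quantities by at most $C_\varepsilon/n$. So, for small $\varepsilon$ and large $n$, McDiarmid's inequality gives
$$\big||\boldsymbol\psi_v|-1\big|\le\varepsilon,\qquad|\Xi\boldsymbol\psi_v|\le\varepsilon,\qquad\|\Xi\|\le\lambda-g/4,\qquad\boldsymbol\psi_v\cdot\boldsymbol\psi_w\ge a_3^{-3}/4, \tag{11}$$
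together with the same bounds for $w$, with probability at least $1-Ce^{-c_\varepsilon n}$.

*Step 4: the observer's eigenvector.* By Lemma 2 and Chebyshev's inequality, choose $M$ so that, with probability at least $1-e^{-n}$, every overlap in both blocks is estimated within $\varepsilon$. Let $\widehat\Omega$ be the symmetric matrix with zero diagonal whose other entries are the clipped estimates divided by $n$. On this event, $\|\widehat\Omega-\Omega\|\le\varepsilon+J/n\le2\varepsilon$ for large $n$.

Let $u_v$ be a top unit eigenvector of $\widehat\Omega$, chosen by a fixed rule. Put $\theta_v=\operatorname{sign}(u_v\cdot\boldsymbol\psi_v)$, breaking ties by a fixed spin of the block. Then $\theta_v$ is odd.

Let $\Pi$ be the orthogonal projection onto $\boldsymbol\psi_v$. When (11) also holds, $\widehat\Omega$ is within $C\varepsilon$ of $\lambda\Pi+(1-\Pi)\Xi(1-\Pi)$. This matrix has its top eigenvector along $\boldsymbol\psi_v$, with gap at least $g/4$. Davis–Kahan gives $|\theta_vu_v-\boldsymbol\psi_v|\le C\varepsilon$, and hence
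$$\theta_v\theta_w\,u_v\cdot u_w\ge a_3^{-3}/4-C\varepsilon>0$$
for a fixed small $\varepsilon$. This proves (5).

On the same event, $\theta_vu_v\cdot\boldsymbol\psi_v=1+O(\varepsilon)$. Off that event, this quantity is bounded by $J/\lambda$. Since $\mathbb E|\mathbf m_v-\boldsymbol\psi_v|^2\le C\varepsilon^2$, (6) follows by taking $\varepsilon$ small and then $n$ large. ∎

***The record of one cell: proof of Lemma 4.***— Write $z_S=\prod_{e\in S}z_e$. By Parseval's identity,
$$\|\mathcal L\|_2^2=\sum_{S\subset\mathcal E}\gamma^{2|S|}\big(\langle z_S\rangle^\tau\big)^2 .$$

For $e\in S$, let $d_e$ be one plus its distance to the frame or to the nearest other edge of $S$, whichever is smaller. Since $k\ge2$, the endpoints of $e$ lie in different layers.

Whenever $d_e$ exceeds a fixed constant, surround each endpoint, in its own layer, by a box of radius $\lfloor d_e/10\rfloor$. These boxes are disjoint and contain no other endpoints. Given the spins outside them, their centers are independent. By monotonicity and (I2), each center has conditional mean at most $Cd_e^{-1/8}$ in modulus. Thus
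$$\big(\langle z_S\rangle^\tau\big)^2\le\prod_{e\in S}Cd_e^{-1/2}. \tag{12}$$

Put $w(\cdot,\cdot)=(1+\mathrm{distance})^{-1/2}$. For any edge $e'$, any site, or the frame as second argument,
$$\sum_ew(e,\cdot)\le CR^{3/2},\qquad\text{and also}\qquad\sum_{e,e'}w(e,e')^2\le CR^3. \tag{13}$$

Order the $m$ edges of $S$, and draw an arrow from each to its nearest object. There are at most $m^m$ arrow patterns. Each component of a pattern is either a tree rooted at the frame or a single cycle with trees attached.

For a fixed pattern, sum over the positions of leaves successively, using the first bound in (13). A remaining cycle of length $j\ge2$ contributes at most
$$\operatorname{tr}w^j\le\|w\|_{\rm HS}^j\le(CR^{3/2})^j .$$
Since $m^m/m!\le e^m$, the sum of (12) over $|S|=m$ is at most $(CR^{3/2})^m$. Summing the geometric series over $m\ge1$ proves the first claim.

For $\mathcal L_o$, treat $o$ as a further fixed object to which arrows may point. The box around $o$ adds to (12) a factor at most
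$$CR^{-1/4}\prod_{e\in S}F(e),\qquad F(e)=\Big(\frac{CR}{1+\operatorname{dist}(e,o)}\Big)^{1/4}\ge1 .$$
Both bounds in (13) remain valid when each summed edge is weighted by $F$. Indeed, the point singularities have total order at most $5/4<2$, and $F$ is bounded near the frame. The same count, now with $(m+1)^m$ patterns, gives
$$\|\mathcal L_o\|_2^2\le CR^{-1/4}\sum_{m\ge0}(C\gamma^2R^{3/2})^m\le C'R^{-1/4}.\qquad∎$$
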